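# Rank-Perturbed Tree Search: The Optimal Price of Unknown Gaps and Optimization Error in Deterministic Planning Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sub-tree in Monte-Carlo tree search (MCTS) can look poor merely because it has not been optimized. We determine the cost of searching under this error on finite trees with deterministic transitions, where mean rollout values never exceed sub-tree optima. Let $C$ be the number of queries needed by the best planner that is given a depth-wise error bound and lower bounds on all gaps, up to relabeling of actions. We propose a parameter-free search that randomly perturbs the rank used in the value backup. For a fixed number of actions and no noise, it needs $C^{\frac12\log_2C+O(1)}$ queries on every instance, whereas standard optimistic planners can need $2^{\Omega(C)}$. The constant $1/2$ is optimal, even among planners that know the error bound and the optimal value. With Gaussian noise of variance $\sigma^2$, accuracy $\epsilon$, and a factor two of slack in the error bound, the cost is multiplied by $1+\sigma^2/\epsilon^2$ up to logarithms. This factor is also necessary.**

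## I. Introduction

Long-horizon task planning requires a search over exponentially many action sequences. MCTS methods such as UCT [2] guide this search with rollout values and confidence bounds. Jin, Park, and Lee [1] pointed out that these bounds describe only the *estimation error* caused by noise. They miss the *optimization error* of a sub-tree whose good continuations have not been found. To compensate, Jin et al. randomized the width of the bound.

Their proposal raises a basic question. Can a perturbed search that knows nothing about the problem perform as well as a search designed for its optimization error? We study a strong form of this question. The competitor is an arbitrary algorithm, designed with knowledge of both the error bound and the gaps of the instance.

In this paper, we show that the answer is yes up to a quasi-polynomial loss, and that no algorithm avoids this loss. The method perturbs the backup itself. At each level, the maximum over children is replaced by a randomly chosen order statistic.

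We make two contributions, both for deterministic transitions, $A$ actions, depth $H$, and one-sided optimization error.

First, we prove exponential convergence, up to logarithms, at a rate governed by the largest *regular* tree of near-optimal nodes through the optimal path (Theorem 1). The size of that tree is, up to a constant, a lower bound on the cost $C$ of the informed competitor (Theorem 2). Hence, for fixed $A$ and no noise, one algorithm matches every monotone gap-dependent guarantee $C$ with $C^{\frac12\log_2C+O(1)}$ queries. Gaussian noise is covered when the error bound has a factor two of slack.

Second, we prove matching lower bounds for all planners (Theorems 3 and 4). For fixed $A$ and no noise, the optimal budget equals the number of regular tree shapes with at most $C$ nodes, up to factors polynomial in $\min(H,C)$.

## II. Related Work

### A. Search Algorithms for Task Planning

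A* is optimally efficient, under consistency assumptions, among algorithms that must certify their answers [3]. Instance-wise bounds are also known for certified Lipschitz optimization [4], [5]. Certification requires refuting every near-optimal alternative, so it can be exponentially harder than finding a good plan.

For finding a plan, the closest results are optimistic planning [6] and its parameter-free successors: SOO [7], SequOOL and StroquOOL [8], PlaTγPOOS [9], and their multi-fidelity extension [10]. Their guarantees count all near-optimal nodes at a depth, and this count can be exponential in $C$. We borrow from [8] the Zipf-like allocation of effort and the final validation step. Limited discrepancy search [11] is an earlier way of deviating from the greedy choice at a few levels.

Two combinatorial ingredients are classical. Lemma 1 is a form of the correspondence behind order shattering [12] and the lex game [13]. The growth rate $n^{(1/2+o(1))\log_2n}$ is known from universal trees [14] and from partitions in which each part divides the next [15]. To our knowledge, neither has been connected to the query complexity of planning.

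### B. Monte-Carlo Tree Search

Underestimated sub-trees can make UCT and related rules super-exponentially slow [16], [17]. Those lower bounds concern particular algorithms. Best-arm identification gives instance-dependent guarantees when the leaves return unbiased samples [18], [19]. Errors that vanish at an unknown rate were studied for flat bandits in [20]. We take the distinction between the two errors, and the idea of perturbed exploration, from [1]. We do not use its theorems.

## III. Problem Formulation

Let $A\ge2$ and $[A]=\{1,\dots,A\}$. A node is an action sequence $s\in[A]^k$ of depth $|s|=k\le H$. Nodes of depth $H$ are leaves. Level $i$ refers to the choice of the $i$th action.

An *instance* is a real function $f$ on nodes such that

$$f(s)\le V(s):=\max\{f(\ell):\ell\text{ is a leaf extending }s\}.$$

For example, $f(s)$ may be the mean return of executing $s$ and then a default policy. The optimal value is $V_\star=V(\text{root})$, the gap of $s$ is $V_\star-V(s)$, and its optimization error is $V(s)-f(s)$.

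An *error bound* is a sequence $e_0\ge\dots\ge e_H=0$. It is *valid* for $f$ if $V(s)-f(s)\le e_{|s|}$ for all $s$.

A planner may query any node $s$ and observe $f(s)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. Its budget is a positive integer bounding its number of queries. It returns a node $\hat s$, and *succeeds* if

$$\text{regret}:=V_\star-f(\hat s)<\epsilon .$$

We now define the competitor. Let $\mathcal F(f,e)$ consist of the instances $f'$ such that:

- $e$ is valid for $f'$;
- $f'$ has the same optimal value as $f$;
- for some automorphism $\pi$ of the rooted tree, $f'(\pi\ell)\le f(\ell)$ at every leaf $\ell$.

Thus actions may be relabeled at every node, and gaps may grow.

The *informed complexity* $C(f,e,\epsilon)$ is the least budget with which some planner, using **noise-free** queries, succeeds with probability at least $3/4$ on every member of $\mathcal F(f,e)$. This planner may be randomized and may depend on $f$, $e$, and $\epsilon$.

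Consider any sufficient budget, for any planner, that is expressed through the gaps and $e$. If it is invariant under relabeling and does not increase when gaps grow, then it is at least $C$. Competing with $C$ therefore means competing with all such monotone guarantees at once.

Our upper bounds use the following assumption. The algorithm is not given $e$.

**Condition 1.** *Either $\sigma=0$ and $e$ is valid for $f$, or $\sigma>0$ and $e/2$ is valid for $f$.*

### A. Overview

A *regular tree of shape* $g\in[A]^k$ is a rooted sub-tree of depth $k$ in which each node of depth $i-1$ has exactly $g_i$ children. Its depth-$k$ nodes are its *tips*. Its number of nodes is

$$\|g\|=1+g_1+g_1g_2+\dots+g_1\cdots g_k .$$

For real $n\ge1$, define

$$\Phi(n)=\max_{0\le k\le H}\#\{g\in[A]^k:\|g\|\le n\}.\tag{1}$$

Fix an optimal path $s_0^\star,\dots,s_H^\star$. For $x>0$, define:

- $d(x)=\min\{k:e_k<x\}$;
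- $N(x)$, the number of nodes of depth $d(x)$ with gap at most $x$;
- $W(x)$, the largest number of nodes in a regular tree of depth $d(x)$ that contains $s^\star_{d(x)}$ and whose tips all have gap at most $x$.

Earlier analyses use $N$. We show that an informed planner must pay order $W$, while an uninformed planner only has to guess one of $\Phi(W)$ shapes.

## IV. Rank Perturbation for Monte-Carlo Tree Search

### A. Value Estimation

The *pool* $P_{k,j}$ consists of the depth-$k$ nodes observed at least $2^j$ times. The score $\hat f_j(s)$ is the mean of the first $2^j$ observations of $s$. Each pool is ordered by score, with ties broken lexicographically. To *open* a node is to query it and each of its children once.

### B. Action Selection

The perturbation is a vector $g$ of ranks. The vector $(1,\dots,1)$ gives the usual max backup.

**Algorithm 1: Perturbed Backup, $\mathrm{Select}(P,g)$**

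1. Input: an ordered set $P$ of depth-$k$ nodes and $g\in[A]^k$.
2. Each node of $P$ nominates itself.
3. For $i=k,\dots,1$, each node of depth $i-1$ nominates the $g_i$th best of its children's nominees. If there are fewer than $g_i$, it nominates nobody.
4. Return the root's nominee, if any.

### C. Proposed Algorithm

For $T$ iterations, put $L=\lceil\log_2T\rceil+1$. Let $\nu$ be the law obtained by drawing $i$ uniformly from $\{0,\dots,L-1\}$ and then drawing uniformly from $[2^i]$. Taking $i=\lceil\log_2z\rceil$ shows that

$$\nu(z)\ge \frac1{2Lz}\qquad(1\le z\le T).\tag{2}$$

For each $k$, list $[A]^k$ as $g^{k,1},g^{k,2},\dots$ in nondecreasing order of $\|g\|$.

**Algorithm 2: Rank-Perturbed Tree Search (RPTS)**

1. Query the root once.
2. Repeat $T$ times:
   - Independently draw $k+1\sim\nu$, $z\sim\nu$, and $j$ uniform on $\{0,\dots,L-1\}$.
   - Find $\mathrm{Select}(P_{k,j},g^{k,z})$ and the $z$th best node of $P_{k,j}$. Open whichever of them exist.
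3. For each $j<L$, take as a candidate the node of highest score in $\bigcup_kP_{k,j}$, if any.
4. Query each candidate $\lceil T/L\rceil$ more times. Return the candidate with the best mean on these fresh queries.

RPTS makes at most $5AT$ queries. It uses none of $e$, $\sigma$, $\epsilon$, or $V_\star$. Since $\|g\|$ increases in each coordinate, the shapes can be listed with a priority queue, and the running time is polynomial in $A$ and $T$.

### D. Theoretical Analysis

We begin with two lemmas. All proofs are in the Supplementary Material below.

**Lemma 1.** *Let $P$ be an ordered set of depth-$k$ nodes and let $u\in P$. There is a shape $g$ with $\mathrm{Select}(P,g)=u$ such that some regular tree of shape $g$ has all its tips in $P$ and has $u$ as its worst tip.*

**Lemma 2.** *For $n\ge1$, the following statements hold.*

1. *$\Phi(2n)\le A\min(H,n)\,\Phi(n)$.*
2. *$\Phi(n)\le n^{2+\frac12\log_2n}$, for all $A$ and $H$.*
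3. *For $A=2$ and fixed $\kappa\in(0,1/2]$, $\Phi(2^{\kappa H})=2^{(h(\kappa)+o(1))H}$ as $H\to\infty$, where $h$ is the binary entropy.*

Lemma 1 yields the convergence rate.

**Theorem 1.** *Assume Condition 1. For $\epsilon>0$, let $D=d(\epsilon)$ and*

$$G=\sup_{x\ge\epsilon}\ \min\{N(x),\Phi(W(x))\}\left(1+\frac{\sigma^2}{x^2}\right).$$

*Then RPTS with $T$ iterations satisfies*

$$\mathbb P(\text{regret}\ge\epsilon)\le 7ALT\exp\left(-\frac{T}{2^{12}(D+L)^2L^3\,G}\right).$$

If $e_k$ decays geometrically and $N(x)=O(x^{-p})$ for small $x$, the term $N$ gives the familiar budget $\epsilon^{-p}(1+\sigma^2/\epsilon^2)$ of [8], up to logarithmic factors. The term $\Phi(W)$ is new. The next theorem ties it to every informed planner.

**Theorem 2.** *For every instance $f$, error bound $e$, and $x\ge\epsilon$, we have $W(x)\le8\,C(f,e,\epsilon)$.*

**Corollary 1.** *Assume Condition 1, and let $C=C(f,e,\epsilon)$ and $\delta\in(0,1)$. RPTS succeeds with probability at least $1-\delta$ for all $T\ge T_0$, where*

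$$T_0=\widetilde O\!\left(\min(H,C)^2\,\Phi(8C)\left(1+\frac{\sigma^2}{\epsilon^2}\right)\log\frac A\delta\right)$$

*and $\widetilde O$ hides a fixed power of the logarithm of its argument. In particular, for $\sigma=0$, fixed $A$ and $\delta$, and $C\ge2$, a budget of $C^{\frac12\log_2C+O(1)}$ suffices at every depth.*

## V. Hardness Results

### A. Benchmark Environments and Evaluation Metric

We use three constructions.

*1) Plateau World:* Let $A=2$, $H\ge2$, $\sigma=0$, and $\epsilon=1/2$. Every node beginning with action 1 has value $1/2$. The leaf $2\cdots2$ has value 1, its proper ancestors have value $1/4$, and all other nodes have value 0. Take $e_k=3/4$ for $k<H$.

*2) Lexicographic World:* Values decrease in lexicographic order, except in one hidden optimal sub-tree.

*3) Staggered World:* All near-optimal nodes look identical, but different branches rarely split at the same level. One hidden leaf is optimal.

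Our metric is the price $\Pi(c)$. It is the least budget with which a single planner, for $\sigma=0$, succeeds with probability at least $3/4$ on every $f$ that has a valid $e$ with $C(f,e,\epsilon)\le c$.

### B. Results and Analysis

**Proposition 1.** *In Plateau World, $C\le4H$. Beam search, SequOOL, and best-first search on $f(s)+e_{|s|}$ must open at least $2^{H-2}$ nodes to find the optimal leaf.*

By Corollary 1, RPTS needs only $H^{O(\log H)}$ queries there. The next two theorems apply to all randomized planners.

**Theorem 3.** *Let $\epsilon>0$ and $\Phi(n)\ge2$. There is a family of instances with $V_\star=0$, each having an error bound $e$ with $e/2$ valid and $C(f,e,\epsilon)\le An$, such that success with probability $3/4$ on all of them requires $\Phi(n)/4$ queries, even without noise.*

That family has very uneven gaps, and its error bounds differ between instances. Neither feature is responsible for the quasi-polynomial price.

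**Theorem 4.** *Let $A\ge2$, $m\ge2$, $\epsilon>0$, and $\sigma\ge0$. For some depth $H$, there is a family of instances with values in $\{0,-\epsilon,-4\epsilon\}$, with $V_\star=0$, and with a common error bound $e$ for which $e/2$ is valid. Every member satisfies*

$$C(f,e,\epsilon)\le A\,2^{m^2+O(m\log m)}.$$

*Any planner that succeeds with probability $3/4$ on every member needs at least*

$$\tfrac18\,2^{m^4/2}\left(1+\sigma^2/\epsilon^2\right)$$

*queries, even if it knows the family.*

**Corollary 2.** *Fix $A$. For $H\ge2$ and $c\ge A$,*

$$\Phi(c)\min(H,c)^{-O(1)}\le\Pi(c)\le\Phi(c)\min(H,c)^{O(1)}.$$

*Moreover, $\sup_H\Pi(c)=c^{(1/2+o(1))\log_2c}$ as $c\to\infty$. RPTS attains both upper bounds.*

For binary trees, Lemma 2 also gives the price in the exponential regime. An informed budget $2^{\kappa H}$, with $0<\kappa\le1/2$, becomes $2^{(h(\kappa)+o(1))H}$.

TABLE I: Worst-case budget when $C\le c$ ($A=2$, $\sigma=0$, unrestricted depth)

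| Planner | Queries |
|---|---|
| Beam search, SequOOL, best-first on $f+e$ | at least $2^{\Omega(c)}$ |
| RPTS | at most $c^{\frac12\log_2c+O(1)}$ |
| Any planner, even given $e$ and $V_\star$ | at least $c^{(\frac12-o(1))\log_2c}$ |

## VI. Conclusions

On deterministic trees with one-sided optimization error, perturbing the rank of the backup competes with every monotone gap-dependent guarantee at the optimal quasi-polynomial price. A correct depth-wise bound on the optimization error does not improve the leading exponent of that price. In this worst-case sense, perturbation can stand in for the missing confidence bound, as Jin et al. suggested. Stochastic transitions, two-player games, and continuous actions are not covered.

## Supplementary Material

### A. Proof of Lemma 1

Nominees at depth $i$ depend only on $g_{i+1},\dots,g_k$, so we can choose $g_k,\dots,g_1$ in that order. Suppose the depth-$i$ ancestor of $u$ nominates $u$, which holds for $i=k$. Let $g_i$ be the rank of $u$ among the nominees of that ancestor and its siblings. Then their parent nominates $u$. Eventually the root does.

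We claim that a depth-$i$ node nominating $v$ is the root of a regular tree of shape $(g_{i+1},\dots,g_k)$ with tips in $P$ and worst tip $v$. This is clear for $i=k$. For $i<k$, join the trees of the $g_{i+1}$ children with the best nominees. The claim at the root proves the lemma. ∎

### B. Proof of Lemma 2

Fix a length $k$. Apart from the all-ones shape, every $g$ with $\|g\|\le n$ has the form $(1,\dots,1,a,g')$, where $a\ge2$ and $\|g'\|\le n/a$. The pair $(a,g')$ determines $g$. The length of $g'$ takes at most $\min(H,n/a)$ values. Hence

$$\Phi(n)\le1+\sum_{2\le a\le\min(A,n)}\min(H,n/a)\,\Phi(n/a).\tag{3}$$

Applying (3) at $2n$ gives part 1.

For part 2, let $\psi(n)=n^{2+\frac12\log_2n}$ and induct on $\lfloor\log_2n\rfloor$. If $n<2$, then $\Phi(n)=1$. Otherwise put $r=\log_2n$ and $t=\log_2a\in[1,r]$. Then

$$\log_2\frac{(n/a)\psi(n/a)}{\psi(n)}=-3t-r(t-1)+\frac{t^2}2\le-2t .$$

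So (3) gives $\Phi(n)/\psi(n)\le\frac14+\sum_{a\ge2}a^{-2}<1$.

For part 3, a binary shape with $r$ twos satisfies $2^r\le\|g\|\le(H+1)2^r$. Thus, for large $H$,

$$\binom H{\lfloor\kappa H-\log_2(H+1)\rfloor}\le\Phi(2^{\kappa H})\le\sum_{r\le\kappa H}\binom Hr .$$

Both sides are $2^{(h(\kappa)+o(1))H}$. ∎

### C. Proof of Theorem 1

Put $M(x)=\min\{N(x),\Phi(W(x))\}$ and $\lambda=T/(2^{12}(D+L)^2L^3G)$. We may assume $\lambda\ge1$, since otherwise the bound exceeds one.

*Step 1: Scores.* Let $\beta_j=\sigma\sqrt{2\lambda/2^j}$. Call a score *accurate* if $|\hat f_j(s)-f(s)|\le\beta_j$.

At most $1+2AT$ distinct nodes are queried. Generate independent noise streams in advance, and assign the $i$th stream to the $i$th distinct node queried. The Gaussian tail bound shows that all scores are accurate, except with probability $2L(1+2AT)\exp(-\lambda)$.

*Step 2: Stages.* For $0\le k\le D$, let $\epsilon_k=\max(e_k,\epsilon)$, and let $j_k$ be the least $j\ge0$ with $\beta_j\le\epsilon_k/8$. Put $j_{-1}=0$. The sequence $j_k$ is nondecreasing.

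The *stages* are the pairs $(k,j)$ with $0\le k\le D$ and $j_{k-1}\le j\le j_k$, in lexicographic order. Associate with each stage the scale $x=\max(\epsilon_k,4\beta_j)\ge\epsilon$. We claim that

$$k\le d(x),\qquad V_\star-f(s_k^\star)+2\beta_j\le x,\qquad 2^j\le256\lambda\left(1+\frac{\sigma^2}{x^2}\right).\tag{4}$$

The first inequality is trivial for $k=0$. For $k\ge1$, we have $\epsilon_k\le\epsilon_{k-1}=e_{k-1}$ and $\beta_j\le e_{k-1}/8$. Hence $x\le e_{k-1}$, which gives $k\le d(x)$.

By Condition 1, the left side of the second inequality is at most $e_k$ if $\sigma=0$, and at most $e_k/2+2\beta_j$ otherwise. Both are at most $x$.

The third inequality is trivial for $j=0$. For $j\ge1$, minimality of $j_k$ gives $\beta_{j-1}>\epsilon_k/8$, so $2^j<256\lambda\sigma^2/\epsilon_k^2$. Also $2^j=32\lambda\sigma^2/(4\beta_j)^2$. These two bounds cover the two possible values of $x$.

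By (4), $2^{j_D}\le256\lambda G\le T/L$. Therefore $j_D\le L-1$, and the number of stages is $D+1+j_D\le D+L$.

*Step 3: Selecting the optimal path.* Fix a stage $(k,j)$. Suppose that, at the start of an iteration, $s_k^\star\in P_{k,j}$ and all existing scores are accurate. Every pool member $v$ ranked at least as high as $s_k^\star$ satisfies

$$V(v)\ge f(v)\ge f(s_k^\star)-2\beta_j\ge V_\star-x .$$

Extend each such $v$ to depth $d(x)$ along a best path of its sub-tree, using the fixed optimal path for $s_k^\star$. This preserves gaps. Hence the rank of $s_k^\star$ in the pool is at most $N(x)$.

Apply the same extension to the tree that Lemma 1 provides for $s_k^\star$. The extended tree is regular, so the original shape $g$ satisfies $\|g\|\le W(x)$. Its position in the list of shapes is therefore at most $\Phi(W(x))$.

Thus some $z\le M(x)$ causes $s_k^\star$ to be opened. Since $M(x)\le G\le T$ and $D+1\le T$, (2) shows that this happens with conditional probability at least

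$$p=\frac1{4L^3(D+1)M(x)}.$$

*Step 4: Completing the stages.* Assign consecutive blocks of $\tau=\lfloor T/(D+L)\rfloor$ iterations to the stages. Since $\tau\ge T/(2(D+L))$, (4) gives

$$p\tau\ge512\lambda(1+\sigma^2/x^2)\ge2\cdot2^j .$$

In the block of stage $(k,j)$, mark an iteration if it opens $s_k^\star$ or if the supposition of Step 3 fails at its start. Each iteration is marked with conditional probability at least $p$. By comparison with a binomial variable and the Chernoff bound, fewer than $2^j$ iterations are marked with probability at most $\exp(-p\tau/8)\le\exp(-\lambda)$.

Suppose that all scores are accurate and every block has enough marks. We show by induction that each block starts with $s_k^\star\in P_{k,j}$. This holds for $(0,0)$. If it holds for $(k,j)$, then $s_k^\star$ is opened at least $2^j$ times in that block. Afterwards it has at least $2^{j+1}$ observations, and each of its children has at least $2^j$. This is what the next stage requires. In particular, $s_D^\star\in P_{D,j_D}$ at the end.

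*Step 5: The output.* The candidate for $j_D$ has value at least $f(s_D^\star)-2\beta_{j_D}$. Each candidate receives at least $2^{j_D}$ fresh observations. Except with probability $2L\exp(-\lambda)$, all fresh means are within $\beta_{j_D}$ of their expectations. In that case,

$$\text{regret}\le V_\star-f(s_D^\star)+4\beta_{j_D}.$$

This is at most $e_D<\epsilon$ if $\sigma=0$, and at most $e_D/2+\epsilon/2<\epsilon$ otherwise. The total failure probability is at most

$$\big[2L(1+2AT)+(D+L)+2L\big]\exp(-\lambda)\le7ALT\exp(-\lambda).\qquad∎$$

### D. Proof of Theorem 2

Let $k=d(x)$. If $k=0$, then $W(x)=1$ and there is nothing to prove. Otherwise take a regular tree $S_0$ attaining $W(x)$, with shape $g$. Write

$$w_i=g_1\cdots g_i,\qquad U=\sum_{i:\,g_i=1}w_i .$$

The remaining terms of $\|g\|$, including the initial 1, at least double from one to the next and are at most $w_k$. Hence

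$$\|g\|\le U+2w_k.\tag{5}$$

*A random instance.* Give each node an independent uniform label in $[A]$. Build a regular tree $S$ of shape $g$ from the root as follows. At a level with $g_i\ge2$, each node takes the children $1,\dots,g_i$. At a level with $g_i=1$, each node takes the child given by its label.

For each tip $v$, let $R_v$ be the path from $v$ to the leaf $v1\cdots1$, including both ends. Define $f_S=V_\star-x$ on $S$ and on all the paths $R_v$. Elsewhere let $f_S$ be a constant smaller than both $V_\star-x$ and $\min f$. For a tip $u$, obtain $f_{S,u}$ by raising the values on $R_u$ to $V_\star$.

We check that $f_{S,u}\in\mathcal F(f,e)$. Its optimal value is $V_\star$. Its optimization error is $x\le e_{k-1}$ at proper ancestors of $u$ and zero elsewhere, so $e$ is valid.

Since $S_0$ and $S$ have the same shape, matching children level by level gives an automorphism $\pi$ with $\pi S_0=S$ and $\pi s_k^\star=u$. Below each tip $v$ of $S_0$, choose $\pi$ to send a best leaf to the end of $R_{\pi v}$. That best leaf has value at least $V_\star-x$, and has value $V_\star$ if $v=s_k^\star$. All other leaves are sent to leaves with the low constant value. Thus $f_{S,u}(\pi\ell)\le f(\ell)$ for every leaf $\ell$.

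*The cost of finding tips.* Take an informed planner with budget $n=C(f,e,\epsilon)$, and regard its output as one additional query. Run it on $f_S$. Call a tip $v$ *found* if some query lies in $R_v$, and let $\rho$ be the fraction of tips found.

Success on $f_{S,u}$ requires an output in $R_u$, because $x\ge\epsilon$. The runs on $f_S$ and $f_{S,u}$ agree until $R_u$ is queried. Averaging over $S$ and a uniform tip $u$ gives $\mathbb E\rho\ge3/4$.

Each query finds at most one tip, so $\rho w_k\le n+1$.

Now fix the planner's random seed. Since $f_S$ takes only two values, there are at most $2^{n+1}$ transcripts. A transcript determines the found tips: they are the depth-$k$ prefixes of the queries of depth at least $k$ that received the higher answer.

The found tips have at least $\rho w_i$ distinct ancestors at depth $i$. If $g_i=1$, these ancestors fix the labels of equally many distinct parents. The transcript therefore fixes at least $\rho U$ labels, so its probability is at most $2^{-\rho U}$. Its entropy is then at least $U\,\mathbb E[\rho\mid\text{seed}]$, and it is at most $n+1$ bits.

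Averaging over the seed and using (5), we obtain

$$\tfrac34\|g\|\le(U+2w_k)\,\mathbb E\rho\le3(n+1).$$

Hence $W(x)\le4(n+1)\le8n$. ∎

### E. Proof of Corollary 1

Theorem 2 gives $G\le\Phi(8C)(1+\sigma^2/\epsilon^2)$. It also gives $D+1\le W(\epsilon)\le8C$, and clearly $D\le H$.

The bound of Theorem 1 is at most $\delta$ once $T/L^6$ exceeds an absolute constant times $(D+1)^2G\log(A/\delta)$. This gives $T_0$. The last claim follows from part 2 of Lemma 2. ∎

### F. Two Tools for the Lower Bounds

The informed planners below all use *capped search*, which has a threshold $\theta$ and caps $c_1,\dots,c_k$. It starts by keeping the root. For each kept node of depth $i-1<k$, it queries all children. It keeps those of value at least $\theta$ if there are at most $c_i$ of them, and otherwise keeps none. It returns the best kept node of depth $k$. Its cost is at most $A$ times the number of kept nodes of depth less than $k$.

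We repeatedly use the following fact. If $f'\in\mathcal F(f,e)$ with automorphism $\pi$, then

$$f'(\pi s)\le V_{f'}(\pi s)\le V_f(s)\quad\text{for every node }s.\tag{6}$$

The second tool is a standard change-of-measure bound.

**Lemma 3.** *Let $R_u$, $u\in I$, be disjoint sets of nodes, with $|I|\ge2$. Suppose that $f_u=f_0$ outside $R_u$ and that success on $f_u$ requires an output in $R_u$. A planner with budget $n$ that succeeds with probability $3/4$ on every $f_u$ has $n\ge|I|/4$. If also $|f_u-f_0|\le\epsilon$ for all $u$, then $n\ge|I|(1+\sigma^2/\epsilon^2)/8$.*

*Proof.* Let $n_u$ be the expected number of queries in $R_u$ under $f_0$, so $\sum_un_u\le n$. Let $t_u$ be the total variation distance between the runs on $f_0$ and $f_u$.

Under $f_0$, the probabilities of an output in $R_u$ sum to at most one. Hence the average of the $t_u$ is at least $3/4-1/|I|\ge1/4$.

The two runs can be coupled until $R_u$ is queried, so $t_u\le n_u$. This gives $n\ge|I|/4$.

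If $\sigma>0$ and $|f_u-f_0|\le\epsilon$, the chain rule for relative entropy and Pinsker's inequality give $t_u\le\sqrt{n_u\epsilon^2/(4\sigma^2)}$. Jensen's inequality then yields $n\ge|I|\sigma^2/(4\epsilon^2)$. Average the two bounds. ∎

### G. Proof of Proposition 1

Use capped search with threshold $1/4$ and caps $(2,1,\dots,1)$. On any member of $\mathcal F(f,e)$, the optimal path meets the threshold because $e$ is valid. By (6), its siblings beyond the first level have value at most zero. The path is therefore kept, at a cost of at most $4H$.

On $f$ itself, plateau nodes outrank the optimal-path node at each depth $1,\dots,H-1$. Beam search and SequOOL proceed by depth and open nodes in order of value. To keep opening the optimal path, they must, by induction, open all plateau nodes at these depths. Best-first search gives internal plateau nodes priority $5/4$ and the optimal path priority 1, so it also opens them all. There are $2^{H-2}$ plateau nodes at depth $H-1$. ∎

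### H. Proof of Theorem 3

Let $k$ attain the maximum in (1), and let $I=\{u\in[A]^k:\|u\|\le n\}$. We regard each $u\in I$ both as a shape and as a node.

Number the depth-$k$ nodes lexicographically from zero. Let $i(s)$ be the smallest number of a depth-$k$ node that is a prefix or an extension of $s$. Set $f_0(s)=-\epsilon\,4^{i(s)}$. Obtain $f_u$ by raising the entire sub-tree of $u$ to zero. Lemma 3 gives the lower bound $|I|/4=\Phi(n)/4$.

It remains to bound the informed complexity. Put $\eta=\epsilon\,4^{i(u)}$. The optimization error of $f_u$ vanishes except at proper ancestors of $u$, where it is at most $\eta$. Set $e_j=2\eta$ for $j<k$ and $e_j=0$ otherwise. Then $e/2$ is valid.

Run capped search with threshold $-2\eta$ and caps $u_1,\dots,u_k$ on $f'\in\mathcal F(f_u,e)$. Every optimal leaf of $f'$ extends $\pi u$. So the path to $\pi u$ meets the threshold, and $f'(\pi u)=0$.

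For $a>u_j$, the node $s=(u_1,\dots,u_{j-1},a)$ has $V_{f_u}(s)\le-4\eta$. By (6), the path node at depth $j-1$ thus has at most $u_j$ children meeting the threshold. Hence $\pi u$ is kept and returned. At most $u_1\cdots u_j$ nodes are kept at depth $j$, so the cost is at most $A\|u\|\le An$. ∎

### I. Proof of Theorem 4

*Step 1: A gadget.* For an integer $q\ge m$, let $K=qm$ and $b=q2^q$. Build a random tree with $K$ blocks of $b$ levels each. Every node at the top of a block independently draws a uniform level in that block. Its path splits into actions 1 and 2 at that level, and only action 1 is used at the other levels of the block. The tree has $2^K$ tips, indexed by $\{1,2\}^K$.

For a tip $u$, let $Z(u)$ be the largest number of tips in a rooted sub-tree that splits only at levels where the path to $u$ splits. We show that, for some outcome, at least half the tips satisfy

$$Z(u)\le8qm\,2^m.\tag{7}$$

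Fix one permitted level in each block. Consider a node with $i$ blocks remaining. Let $Y_i$ be the largest number of tips of a sub-tree below it that splits only at permitted levels. Then $Y_0=1$. The variable $Y_{i+1}$ is the sum of two independent copies of $Y_i$ with probability $1/b$, and their maximum otherwise. Therefore

$$\mathbb EY_{i+1}^q\le\left(2+\frac{2^q}b\right)\mathbb EY_i^q=\left(2+\frac1q\right)\mathbb EY_i^q\le2^{1+1/q}\,\mathbb EY_i^q .$$

For $i\le K$, it follows that $\mathbb EY_i\le2^{m+m/q}\le2^{m+1}$.

Now fix the index $u$ and condition on the draws along its path. These draws fix the permitted levels. The $K$ sub-trees hanging off the path use independent draws. Hence

$$\mathbb EZ(u)\le1+K2^{m+1}\le4qm\,2^m .$$

By Markov's inequality, each tip satisfies (7) with probability at least $1/2$. Fix an outcome in which at least half do, and call those tips *good*.

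*Step 2: Stacking gadgets.* Start from the root. For $j=m,m-1,\dots,1$, attach a copy of the fixed gadget with $q=jm$ to every current tip. Call these copies layer $j$. Let $S$ be the resulting tree and $H$ its depth.

Let $I$ be the set of leaves of $S$ whose paths use a good tip in every layer. Then

$$|I|\ge\prod_{j=1}^m2^{jm^2-1}=2^{m^3(m+1)/2-m}\ge2^{m^4/2}.$$

Fix $u\in I$, and consider a rooted sub-tree of $S$ that splits only at levels where the path to $u$ splits. Extend its dead ends to depth $H$ without further splitting. By (7), each layer multiplies its width by at most $8m^32^m$. Its width in layer $j$ is thus at most $(8m^32^m)^{m-j+1}$. Layer $j$ has at most $m^52^{jm}$ levels. The number of nodes in the sub-tree is therefore at most

$$n_m:=1+m^6(8m^3)^m\,2^{m^2+m}=2^{m^2+O(m\log m)}.\tag{8}$$

*Step 3: The instances.* Let $f_0=-\epsilon$ on $S$ and $f_0=-4\epsilon$ elsewhere. For $u\in I$, obtain $f_u$ by raising the leaf $u$ to zero. Set $e_k=2\epsilon$ for $k<H$, so that $e/2$ is valid for every $f_u$. Lemma 3 with $R_u=\{u\}$ gives the stated query lower bound.

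For the informed planner, use capped search with threshold $-2\epsilon$. Take cap 2 at the levels where the path to $u$ splits, and cap 1 elsewhere.

On $f'\in\mathcal F(f_u,e)$, all nodes meeting the threshold lie in $\pi S$ by (6). The path to $\pi u$ meets the threshold and respects the caps, so $\pi u$ is returned. The kept nodes form a sub-tree of $\pi S$ that splits only at levels with cap 2. By (8), $C(f_u,e,\epsilon)\le An_m$. ∎

### J. Proof of Corollary 2

For the upper bound, apply Corollary 1 with $\delta=1/4$, and then apply part 1 of Lemma 2 three times. The hidden logarithms are polynomial in $\min(H,c)$, because $\Phi(8c)\le A^{\min(H,8c)}$.

For the lower bound, Theorem 3 gives $\Pi(c)\ge\Phi(c/A)/4$. This inequality is trivial if $\Phi(c/A)=1$. Now apply part 1 of Lemma 2 $\lceil\log_2A\rceil$ times.

Finally, Corollary 1 gives $\sup_H\Pi(c)\le c^{\frac12\log_2c+O(1)}$. For the converse, take the largest $m$ with $An_m\le c$. Then $m^2=(1+o(1))\log_2c$, and Theorem 4 gives

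$$\sup_H\Pi(c)\ge\tfrac18\,2^{m^4/2}=c^{(1/2+o(1))\log_2c}.\qquad∎$$
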